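# Shortest paths and single facility location on cubical polyhedrons: tight lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two problems on a cubical polyhedron of arbitrary dimension, endowed with the rectilinear distance and given by the list of its cubes. Both are polynomially solvable on median polyhedrons. If the polyhedron has $N$ vertices, then the distance between two of its points can be found with $N^{\log\log N+O(1)}$ arithmetic operations (logarithms are binary). Under the Strong Exponential Time Hypothesis (SETH), it cannot be found in $O(N^{(1-\varepsilon)\log\log N})$ time for any $\varepsilon>0$. This holds even if the polyhedron is locally median and an additive error of 1 is allowed. The problem of locating one new facility with respect to $k$ fixed facilities can be solved with $k^{O(1)}N^{\log k+\log\log N+O(1)}$ operations. Under SETH, neither $\log k$ nor $\log\log N$ in this exponent can be multiplied by a constant less than one.

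## 1. Introduction

In this paper we ask how far the algorithms for metric problems on median spaces extend to other spaces built of cubes. Let $(S,r)$ be a metric space with fixed facilities $y_1,\dots,y_k$ of nonnegative weights $w_1,\dots,w_k$. The *single facility location problem* is to compute the minimum value of

$$(P)\qquad F(x)=\sum_{j=1}^k w_j\,r(x,y_j),\qquad x\in S,$$

and a point attaining it. For $k=2$ and unit weights, this value is the length of a shortest path between $y_1$ and $y_2$.

Chepoi [4] solved the more general multifacility problem in polynomial time on finite median spaces and simple rectilinear polygons. In the concluding section of [4] he proposed to study metric problems on cubical polyhedrons. In particular, he expressed the hope that shortest rectilinear paths can be found efficiently in cubical and median polyhedrons.

For median polyhedrons this hope is justified: Bénéteau, Chalopin, Chepoi and Vaxès [3] find an optimal point of $(P)$ in linear time. Even Euclidean geodesics in these polyhedrons can be approximated in polynomial time [9]. The graphs on which the multifacility problem is NP-hard were determined by Karzanov [13] and Hirai [10]. That hardness, however, requires an unbounded number of new facilities. To our knowledge, no superpolynomial lower bound was known for rectilinear distances or for $(P)$ on explicitly given cubical polyhedrons.

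We show that for general cubical polyhedrons the hope fails, unless the Exponential Time Hypothesis (ETH) does. Under SETH we determine the leading terms of the best possible exponents.

* Computing the distance between two points takes time $N^{(1+o(1))\log\log N}$.
* Computing it with additive error $(\log N)/\lambda$ takes time $N^{(1+o(1))\log\lambda}$. Here $\lambda$ is either a large constant or $(\log N)^\gamma$ with $0<\gamma\le1$, and $o(1)$ tends to zero as $\lambda$ grows.
* On any fixed $d$-dimensional polyhedron, $(P)$ is solvable with $O(k^{d+1}\log k)$ operations. For each $\varepsilon>0$ and all large $d$, there is such a polyhedron on which $O(k^{(1-\varepsilon)d})$ time is impossible.

A cubical polyhedron is median exactly when it is locally median and simply connected [5, 7]. All our lower bounds hold for locally median polyhedrons, and those for distances hold for contractible polyhedrons as well. So neither of the two conditions can be dropped.

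The difficulty in computing distances is that a closed chain of cubes may permute their coordinates. Problems about products of permutations are known to be hard [6, 14, 18]. Their NP-hardness is not sufficient here, because a cube with $d$ coordinates already has $2^d$ vertices. We need a bound of the form $2^{\Omega(d\log d)}$, of the kind studied in [15], and with the right constant. For this we adapt the Ruzsa–Szemerédi construction [16], based on Behrend's sets [2], to permutations. Abboud, Bringmann, Hermelin and Shabtay [1] used Behrend's sets earlier to keep the copies of a variable consistent in a reduction from SETH.

Section 2 specifies the input and the hypotheses. Section 3 describes the polyhedrons used in the main construction. Section 4 gives the upper bounds. Section 5 contains the auxiliary results on permutations. The lower bounds are proved in Section 6, and Section 7 lists some open problems.

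## 2. Problem formulation

A *cubical polyhedron* $P$ is the geometric realization of a finite connected complex of unit cubes, any two of which are disjoint or meet in a common face; see [4, 17]. The input lists the cubes with their vertices. A point is given by a cube containing it and by its rational coordinates in this cube.

If $P$ has $N$ vertices, then its dimension $d$ is at most $\log N$. A cube is determined by any pair of its antipodal vertices, so there are at most $N^2$ cubes.

A *string* is a finite sequence of points in which any two consecutive points lie in a common cube. Its length is the sum of the $L_1$-distances between consecutive points. The *rectilinear distance* $r(p,p')$ is the infimum of the lengths of strings from $p$ to $p'$. We write $\|\cdot\|$ for the $L_1$-norm and $[K]$ for $\{1,\dots,K\}$.

A *$\Delta$-formula* is a CNF formula in which each clause contains between 1 and $\Delta$ variables and each variable occurs in between 1 and $\Delta$ clauses. The number of variables is always denoted by $n$. By the sparsification lemma [11, 12], the two hypotheses have the following consequences, which are all that we use.

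* ETH: there exist $\delta>0$ and $\Delta$ such that satisfiability of $\Delta$-formulas cannot be decided in $O(2^{\delta n})$ time.
* SETH: for each $\delta>0$ there exists $\Delta$ such that satisfiability of $\Delta$-formulas cannot be decided in $O(2^{(1-\delta)n})$ time.

## 3. Locally median polyhedrons

A *median polyhedron* is obtained by filling in all cubes of a median graph. A cubical polyhedron is *locally median* if its universal cover is a (possibly infinite) median polyhedron. This is the same as being nonpositively curved [5, 7].

Let $\Gamma$ be a finite connected simple graph and let $Q=[0,1]^D$. Suppose that each oriented edge $uv$ is labelled by a permutation $g_{uv}$ of the coordinates of $Q$, where $g_{vu}=g_{uv}^{-1}$. A permutation $g$ acts by moving the entry in position $i$ to position $g(i)$.

For each vertex $v$ take a copy of $Q$, with points $(v,x)$. For each edge $uv$ take a cube $Q\times[0,1]$, and identify its points $(x,0)$ and $(x,1)$ with $(u,x)$ and $(v,g_{uv}x)$, respectively. We call the result a *twisted product*. Since $\Gamma$ is simple, it is a cubical polyhedron. It has $2^D|V(\Gamma)|$ vertices.

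For a walk $W$ in $\Gamma$, let $|W|$ be its length and let $g_W$ be the composition of its labels in the order of traversal. A walk is *reduced* if it never traverses the same edge twice in succession.

**Lemma 1.** *A twisted product is locally median, and*
$$r\big((u,x),(v,y)\big)=\min_W\big(|W|+\|g_Wx-y\|\big),$$
*where $W$ ranges over the reduced walks from $u$ to $v$.*

**Proof.** The reduced walks starting at $u$ form a tree $T$. Send $(W,z)\in T\times Q$ to $(v',g_Wz)$, where $v'$ is the end of $W$. This extends to a covering of the twisted product by the median polyhedron $T\times Q$, isometric on each cube.

Strings lift and project without change of length. Hence the required distance is the least distance from the point $x$ over the empty walk to a lift of $(v,y)$. These lifts are the points $(W,g_W^{-1}y)$ with $W$ ending at $v$. The distance in $T\times Q$ is the sum of the distances in the factors, which gives the formula. □

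## 4. Problem reduction and algorithms

We reduce our problems to a grid. The idea goes back to Hanan [8] and was used for polygons in [4, Lemma 11] and for median polyhedrons in [3]. In our case the same grid lines must be used in every direction.

Let $B\subset[0,1]$ be a finite set which contains $0,\frac12,1$ and is invariant under $t\mapsto1-t$. The vertices of the network $G_B$ are the points of $P$ with all coordinates in $B$. This property does not depend on the cube in which the coordinates are taken. Two vertices are linked if they lie in a common cube and differ in only one coordinate, where they take consecutive values of $B$. The length of the link is the difference of these values. The network has at most $N^2|B|^d$ vertices and $dN^2|B|^d$ links.

**Lemma 2.** *Distances in $G_B$ coincide with distances in $P$. If all fixed facilities are vertices of $G_B$, then some vertex of $G_B$ is optimal for $(P)$.*

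**Proof.** For $\theta\in(0,1)$ define $\varphi_\theta:[0,1]\to B$ as follows. Let $b<b'\le\frac12$ be consecutive in $B$ and let $t\in[b,b']$. Put $\varphi_\theta(t)=b$ if $t<b+\theta(b'-b)$, and $\varphi_\theta(t)=b'$ otherwise. Extend the map by $\varphi_\theta(1-t)=1-\varphi_\theta(t)$.

This map is nondecreasing and fixes $B$. For uniformly random $\theta$ we have $\mathbb E\,\varphi_\theta(t)=t$, so monotonicity gives
$$\mathbb E\,|\varphi_\theta(t)-\varphi_\theta(t')|=|t-t'|.$$

Applied to all coordinates, $\varphi_\theta$ preserves faces and commutes with the symmetries of a cube. So it defines a map of $P$ to the vertices of $G_B$, which preserves the length of every string in expectation. Two vertices of $G_B$ in a common cube are joined in $G_B$ by a path whose length is their $L_1$-distance. Therefore the distance $r_B$ of $G_B$ satisfies
$$\mathbb E\,r_B(\varphi_\theta x,y)\le r(x,y)$$
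for every $x\in P$ and every vertex $y$ of $G_B$.

Paths of $G_B$ are strings, so $r_B\ge r$. Taking for $x$ a vertex of $G_B$, we get the first assertion. Summing over the fixed facilities gives $\mathbb E\,F(\varphi_\theta x)\le F(x)$, and the second follows. □

**Theorem 1.** *Let $P$ be a cubical polyhedron of dimension $d\ge1$ with $N$ vertices.*

(1) *For $k\ge2$, problem $(P)$ can be solved with $N^{O(1)}(2kd+3)^{d+1}\log k$ arithmetic operations. A shortest path between two points can be found with $N^{\log\log N+O(1)}$ operations.*

(2) *For $1\le\lambda\le\log N$, the distance between two points can be found within additive error $(\log N)/\lambda$ with $N^{\log\lambda+O(1)}$ operations.*

**Proof.** (1) Let $B$ consist of $0,\frac12,1$ and the numbers $t,1-t$ for all coordinates $t$ of the given points. Then $|B|\le2kd+3$. Run Dijkstra's algorithm in $G_B$ from each given point and apply Lemma 2.

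(2) Let $B$ consist of the multiples of $1/(2\lceil\lambda\rceil)$ in $[0,1]$. Rounding the coordinates of both points to the nearest elements of $B$ changes their distance by at most $d/(2\lambda)$. Now compute the distance in $G_B$. □

## 5. On a way to a lower bound

Here we construct permutations whose product tests whether several words are equal. The words carry $(1-o(1))\log K!$ bits, almost as many as a permutation of $[K]$ can hold. In this section $\Delta$ is fixed and $K\to\infty$.

**Lemma 3** (Behrend [2]). *There is a set $A\subseteq[K]$ of size $K^{1-o(1)}$ with the following property. If $1\le s\le\Delta$ and $a_1,\dots,a_s,a\in A$ satisfy $a_1+\dots+a_s=sa$, then $a_1=\dots=a_s=a$.*

**Proof.** We recall the argument. Fix $u$ and put $C=\lfloor K^{1/u}/\Delta\rfloor$. Consider the nonnegative integers with $u$ digits in base $\Delta C$, all less than $C$. At least $C^{u-2}/u$ of them have the same sum of squared digits.

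No carries occur in the equation, and a point of a sphere is not an average of other points of that sphere. So these integers, increased by one, have the required property. Finally, $u$ may be arbitrarily large. □

**Lemma 4.** *In $K^{O(K)}$ time one can construct a set of words $\mathcal W\subseteq[K]^K$ with $\log|\mathcal W|=(1-o(1))K\log K$, and permutations $\pi_{s,t}(\alpha)$ of $[K]$ for $1\le t\le s\le\Delta$ and $\alpha\in\mathcal W$, with the following properties. Let $\alpha^1,\dots,\alpha^s\in\mathcal W$ and*
$$\pi=\pi_{s,s}(\alpha^s)\circ\dots\circ\pi_{s,1}(\alpha^1).$$

(1) *If $\alpha^1=\dots=\alpha^s$, then $\pi$ is the identity.*

(2) *If $\pi(i)=i$, then the words $\alpha^1,\dots,\alpha^s$ have the same $i$th letter.*

**Proof.** Find a largest set $A$ as in Lemma 3 by exhaustive search. With a word $\alpha\in A^K$ associate the multisets
$$O_t(\alpha)=\{i+t\alpha_i:\ i\in[K]\},\qquad t=0,\dots,\Delta-1.$$
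Here $O_0(\alpha)=[K]$. Each of the others consists of $K$ elements of $[\Delta K]$, so it has at most $2^{(\Delta+1)K}$ possible values. Hence some set $\mathcal W$ of at least $|A|^K2^{-\Delta^2K}$ words has common multisets $O_0,\dots,O_{\Delta-1}$. It has the required size.

Let $o_t(j)$ be the $j$th smallest element of $O_t$. For $\alpha\in\mathcal W$ choose permutations $\sigma_t(\alpha)$ of $[K]$ such that
$$o_t\big(\sigma_t(\alpha)(i)\big)=i+t\alpha_i\qquad\text{for all } i\in[K].$$
Note that $o_0(j)=j$ and that $\sigma_0(\alpha)$ is the identity. Put
$$\pi_{s,t}(\alpha)=\sigma_t(\alpha)\circ\sigma_{t-1}(\alpha)^{-1}\quad(t<s),\qquad \pi_{s,s}(\alpha)=\sigma_{s-1}(\alpha)^{-1}.$$
For equal words the product telescopes, which proves (1).

In (2) we may assume that $s\ge2$. Follow the element $i$ through the product by setting $j_0=i$ and $j_t=\pi_{s,t}(\alpha^t)(j_{t-1})$. Put $i_t=\sigma_{t-1}(\alpha^t)^{-1}(j_{t-1})$, and let $a_t$ be the letter of $\alpha^t$ in position $i_t$. Then
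$$o_{t-1}(j_{t-1})=i_t+(t-1)a_t\quad(t\le s),\qquad o_t(j_t)=i_t+ta_t\quad(t<s).$$
Thus $o_t(j_t)=o_{t-1}(j_{t-1})+a_t$ for $t<s$, and consequently
$$i+a_1+\dots+a_{t-1}=i_t+(t-1)a_t,\qquad t=1,\dots,s.\tag{$*$}$$

Now $i_s=j_s=\pi(i)=i$. So for $t=s$ equation $(*)$ reads $a_1+\dots+a_{s-1}=(s-1)a_s$, and by Lemma 3 all $a_t$ are equal. Then $(*)$ gives $i_t=i$ for every $t$. Hence the equal letters $a_t$ are the $i$th letters of the words. □

## 6. Lower bounds

### 6.1. Shortest paths

In the next lemma and its proof, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $n$ and in the formula.

**Lemma 5.** *Fix $\Delta$ and $\eta>0$, and let $K$ be sufficiently large. Given a $\Delta$-formula with $n\ge K^{1+\eta}$ variables, in $2^{O(n/\log K)}$ time one can either establish that it is unsatisfiable, or construct a twisted product with $N$ vertices, two points $p,p'$ and an integer $L$ such that:*

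(1) *$\log N=(1+o(1))\,n/\log K$;*

(2) *if the formula is satisfiable, then $r(p,p')=L$;*

(3) *otherwise $r(p,p')\ge L+(\log N)/K^{1+o(1)}$.*

**Proof.** Take $\mathcal W$ from Lemma 4 and put
$$b=\log|\mathcal W|,\qquad q=\lceil\log^2K\rceil,\qquad h=\left\lceil\frac{n}{q^{\Delta+1}\log K}\right\rceil .$$
Since $n\ge K^{1+\eta}$, we have
$$h\log K\le 2n/q^{\Delta+1},\qquad K\log K=o(n/q),\qquad Kq^\Delta=o(n/\log K).$$

*Groups and blocks.* There are at most $\Delta n$ clauses. Divide them as evenly as possible into $q$ groups, so that each group involves $O(n/q)$ variables. For $J\subseteq[q]$, *block $J$* consists of the variables which occur in exactly the groups indexed by $J$. Let $n_J$ be its size. We consider only nonempty blocks. They satisfy $1\le|J|\le\Delta$ and $n_J=O(n/q)$, and there are at most $q^\Delta$ of them.

*Encoding a block.* Put
$$m_J=\left\lceil\frac{n_J+h\log K}{b-K}\right\rceil ,$$
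and regard the elements of $\mathcal W^{m_J}$ as words of $Km_J$ letters. At most $2^{Km_J}K^h$ of these differ from a given one in fewer than $h$ letters. So the greedy (Gilbert–Varshamov) procedure selects at least
$$2^{(b-K)m_J-h\log K}\ge2^{n_J}$$
words, any two of which differ in at least $h$ letters. Assign distinct selected words to the truth assignments of block $J$, and call them *codewords*. As $bm_J=O(n/q)$, all this takes $2^{O(n/q)}$ time, including the construction of Lemma 4.

*The cube.* Give block $J$ its own $m_J$ *registers*, each consisting of $K$ coordinates. A codeword of the block specifies one word of $\mathcal W$ for each of these registers. The total number of coordinates $D=K\sum_Jm_J$ satisfies
$$\frac n{\log K}\le D\le\frac{K(n+q^\Delta h\log K)}{b-K}+Kq^\Delta=(1+o(1))\frac n{\log K}.$$
In particular $h\le D$. Let $x\in[0,1]^D$ be the point with entries $1/K,2/K,\dots,1$ in every register.

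*The graph.* Take vertices $v_0,\dots,v_q$. For each $t\in[q]$, list the assignments $\xi$ to the variables of group $t$ which satisfy all clauses of this group. If there are none, the formula is unsatisfiable. For each such $\xi$, join $v_{t-1}$ to $v_t$ by a new path of length $\ell=2D$. This defines $\Gamma$.

Orient the path of $\xi$ from $v_{t-1}$ to $v_t$. Label all its edges except the first by the identity. The label of the first edge permutes each register within itself, as follows. Consider a register of block $J$.

* If $t\notin J$, the label fixes this register pointwise.
* If $t$ is the $j$th smallest element of $J$, the label acts as $\pi_{|J|,j}(\alpha)$. Here $\alpha$ is the word specified for this register by the codeword of the restriction of $\xi$ to block $J$.

In the resulting twisted product put $p=(v_0,x)$ and $p'=(v_q,x)$, and let $L=q\ell$. Since $\Gamma$ has $2^{O(n/q)}$ vertices, $\log N=D+O(n/q)$. This gives (1) and the time bound.

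*The distance.* A reduced walk from $v_0$ to $v_q$ is a concatenation of whole paths. Call it *direct* if it uses exactly one path of each group. A direct walk has length $L$, and every other reduced walk has length at least $L+2\ell$.

Suppose that the formula is satisfiable. The restrictions of a satisfying assignment to the groups define a direct walk $W$. By Lemma 4(1), $g_W$ is the identity on every register. Lemma 1 gives (2).

Suppose that the formula is unsatisfiable, and let $W$ be a direct walk. Two of its assignments must disagree on some variable, since otherwise they would combine into a satisfying assignment. For the block of this variable, their codewords differ in at least $h$ letters. By Lemma 4(2), $g_W$ fixes none of the corresponding coordinates.

Distinct entries of $x$ within a register differ by at least $1/K$. Therefore $\|g_Wx-x\|\ge h/K$. By Lemma 1,
$$r(p,p')-L\ \ge\ \min\{2\ell,h/K\}=\frac hK\ \ge\ \frac{n}{q^{\Delta+1}K\log K}=\frac{\log N}{K^{1+o(1)}}.\qquad\square$$

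**Theorem 2.** *Consider the problem of computing the distance between two points of a locally median cubical polyhedron with $N$ vertices.*

(1) *Assume SETH and let $0<\varepsilon<1$. Let $\lambda$ be either $(\log N)^\gamma$ with fixed $0<\gamma\le1$, or a constant which is sufficiently large in terms of $\varepsilon$. Then the problem cannot be solved within additive error $(\log N)/\lambda$ in $O(N^{(1-\varepsilon)\log\lambda})$ time. In particular, it cannot be solved within error 1 in $O(N^{(1-\varepsilon)\log\log N})$ time.*

(2) *Assume ETH. Then the problem cannot be solved within error 1 in $N^{o(\log\log N)}$ time.*

(3) *Both assertions remain true with "contractible" in place of "locally median".*

**Proof.** (1) Suppose that such an algorithm exists. Put $\eta=\varepsilon/4$, and take $\Delta$ from SETH with $\delta=\varepsilon/2$. Apply Lemma 5 to a $\Delta$-formula with sufficiently many variables. If $\lambda$ is a constant, use $K=\lfloor\lambda^{1-\eta}\rfloor$. Otherwise use $K=\lfloor n^{\gamma(1-\eta)}\rfloor$, so that $\log N=n^{1-o(1)}$. In both cases $n\ge K^{1+\eta}$ and
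$$\log K=(1-\eta+o(1))\log\lambda .$$

For large $K$, the gap in Lemma 5(3) therefore exceeds $2(\log N)/\lambda$, and the approximate distance decides satisfiability. Moreover,
$$(1-\varepsilon)\log\lambda\,\log N=\frac{1-\varepsilon+o(1)}{1-\eta}\,n\le\Big(1-\frac\varepsilon2\Big)n .$$
The construction takes only $2^{O(n/\log K)}$ time. So the total time is $O(2^{(1-\delta)n})$, a contradiction.

(2) Take $\Delta$ from ETH and apply Lemma 5 with $K=\lfloor\sqrt n\rfloor$ and $\eta=1$. The gap tends to infinity and $\log N\log\log N=O(n)$. So the algorithm would decide satisfiability in $2^{o(n)}$ time.

(3) We make the polyhedron $P$ of Lemma 5 contractible without changing $r(p,p')$. All labels fix the origin of the cube. Hence the points $(v,0)$ span a copy $\Gamma_0$ of $\Gamma$, and scaling the cube coordinates to zero deformation retracts $P$ onto $\Gamma_0$.

Put $R=L+D$. Attach the cylinder $\Gamma_0\times[0,R]$, divided into unit squares, along its bottom. Since $\ell$ is even and at least 4, the top of the cylinder is obtained from a simple graph $\Gamma'$ by subdividing each edge once. Add a *cap* as follows. Join a new vertex $c$ to all vertices of $\Gamma'$. For each edge $uv$ of $\Gamma'$ with subdividing vertex $m$, add the square $(c,u,m,v)$.

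We obtain a cubical polyhedron which, topologically, is $P$ with a cone attached along $\Gamma_0$. So it is contractible. It has $N+R|V(\Gamma)|+1\le2N$ vertices for large $K$.

A string from $p$ to $p'$ which meets the cap has length at least $2R>L+D\ge r(p,p')$. Any other string projects along the cylinder to a string of $P$ which is no longer. Thus the distance is unchanged, and the preceding arguments apply. □

**Remark 1.** By Theorems 1 and 2, under ETH the distance problem is neither polynomially solvable nor NP-hard. Indeed, NP-hardness would give a quasi-polynomial algorithm for satisfiability.

**Remark 2.** The twisting is essential. Suppose that $P$ is given as a subcomplex of the standard cubical grid of some $\mathbb R^m$. Then the rounding of Lemma 2 can be done separately on each axis $i$, using only the integers and the values $p_i,p'_i$. This leaves at most $4^d\le N^2$ points in each cube, so the distance can be found in polynomial time.

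### 6.2. Many fixed facilities

Now we fix the polyhedron and let $k$ grow. First we express a formula by conditions on sums of a few integers.

**Lemma 6.** *Fix $\Delta$ and $d>\Delta^2$. Let $\mathcal S$ be the family of nonempty subsets of $[d]$ with at most $\Delta$ elements. Given a $\Delta$-formula, one can construct an integer $M$ with*
$$\log M=\frac n{d-\Delta^2}+O(\sqrt n)$$
*and sets $A_S\subseteq\{0,\dots,\Delta M\}$, $S\in\mathcal S$, with the following property. The formula is satisfiable if and only if some $X\in\{0,\dots,M\}^d$ satisfies $\sum_{i\in S}X_i\in A_S$ for all $S\in\mathcal S$. The construction takes $Mn^{O(1)}$ time.*

**Proof.** Call two variables *neighbours* if they occur in a common clause. Each variable has fewer than $\Delta^2$ neighbours. We give each variable $v$ a *row* $\rho(v)\in[d]$. We also give it a set $Z(v)\subseteq[d]\setminus\{\rho(v)\}$ of size $\Delta^2$, which contains all rows of its neighbours other than $\rho(v)$. Let $n_{i,Z}$ be the number of variables with $(\rho(v),Z(v))=(i,Z)$. We claim that one can achieve
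$$n_{i,Z}=\mu+O(\sqrt n)\quad\text{whenever } i\notin Z,\qquad\text{where }\ \mu=\frac{n}{(d-\Delta^2)\binom d{\Delta^2}}.$$

For each variable choose a row and an ordering of $[d]$, uniformly and independently. Form $Z(v)$ from the required rows, completed by the first available rows in the ordering of $v$. By symmetry, $(\rho(v),Z(v))$ is uniformly distributed over the pairs $(i,Z)$ with $i\notin Z$. It is independent of the pair of any other variable, with $O(1)$ exceptions. So each $n_{i,Z}$ has mean $\mu$ and variance $O(n)$.

Consequently $\sum(n_{i,Z}-\mu)^2$ has expectation $O(n)$. This sum expands into $O(n^2)$ terms, each depending on $O(1)$ choices. The method of conditional expectations therefore finds choices satisfying the claim in polynomial time.

Divide the binary expansions of $X_1,\dots,X_d$ into aligned *fields*, one for each $\Delta^2$-element set $Z$. Field $Z$ has $\max_i n_{i,Z}+\Delta$ bits. Let $\log M$ be the total number of bits, which has the stated value.

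Reserve for each variable $v$ its own bit in field $Z(v)$ of $X_{\rho(v)}$, avoiding the $\Delta$ highest bits of the field. Call $X_i$ *well formed* if all its unreserved bits are zero. Vectors of well formed numbers correspond to truth assignments. When at most $\Delta$ well formed numbers are added, no carry leaves a field.

Consider a clause whose variables have the set of rows $S$, and let $v$ be one of these variables. Every $i\in S\setminus\{\rho(v)\}$ belongs to $Z(v)$, so field $Z(v)$ of a well formed $X_i$ is zero. Thus the value of $v$ appears, in its reserved position, in the sum $\sum_{i\in S}X_i$.

Let $A_S$ consist of the numbers whose bits, read in this way, satisfy all clauses with the set of rows $S$. For $S=\{i\}$ require in addition that the number is a well formed value of $X_i$. These sets have the desired property. □

Let $\mathcal A$ be the set of vectors $a\in\{-1,0,1\}^d$ with support in $\mathcal S$. Write $a=a^+-a^-$, where $a^+$ and $a^-$ are 0–1 vectors with disjoint supports. The polyhedron $P_{d,\Delta}$ consists of the cube $Q=[0,1]^d$ and, for each $a\in\mathcal A$, a *handle*: a new path of $4d$ edges joining the vertices $a^+$ and $a^-$.

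Its universal cover is a tree-like union of cubes and edges glued at vertices, so $P_{d,\Delta}$ is locally median. It has $2^d+O(d^{\Delta+1})$ vertices. The handles are longer than the diameter of $Q$, so they do not change distances within $Q$.

**Lemma 7.** *Let $\Phi:Q\to\mathbb R$ be the sum of an affine function and a nonnegative combination of $m$ functions of the forms*
$$|x_i-c|\quad(0\le c\le1),\qquad -|a\cdot x-c|\quad(a\in\mathcal A,\ |c|\le\Delta),$$
*with all data rational. In polynomial time one can construct an instance of $(P)$ on $P_{d,\Delta}$, with at most $2m+2d+2$ fixed facilities, whose optimal value differs from $\min_Q\Phi$ by a known constant.*

**Proof.** Take the two points of $Q$ with $i$th coordinate $c$ whose other coordinates are all 0 and all 1, respectively. The sum of their distances to $x\in Q$ is $2|x_i-c|+d-1$. This realizes the functions of the first form.

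For the second form, take the point $y$ on the handle of $a$ which lies
$$s=2d+c-\tfrac12\big(\|a^+\|-\|a^-\|\big)\in(0,4d)$$
units along the handle from $a^+$. For $x\in Q$,
$$r(x,y)=\min\big\{\|x-a^+\|+s,\ \|x-a^-\|+4d-s\big\}.$$
Both expressions are affine on $Q$, and their difference is $2(c-a\cdot x)$. So $r(x,y)$ is an affine function minus $|a\cdot x-c|$.

Up to a constant, any affine function on $Q$ is a nonnegative combination of $d$ functions among $|x_i|$ and $|x_i-1|$. Hence at most $2m+2d$ facilities give an objective which equals $\Phi$ plus a constant on $Q$. Let $w$ be their total weight. Add two facilities of weight $w$ at $(0,\dots,0)$ and $(1,\dots,1)$. The sum of the distances to these two is $d$ everywhere on $Q$.

It remains to show that some optimal point lies in $Q$. Let $z$ be a point of a handle, at distance $t\le2d$ from its nearer end $e$. If shortest paths from $z$ to the two added facilities leave the handle at the same end, their total length is at least $d+2t$. Otherwise it is at least $4d$. In both cases it is at least $d+t$.

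Moving $z$ to $e$ thus saves at least $wt$ on these two facilities and costs at most $wt$ on the others. □

**Theorem 3.** *Assume SETH and let $0<\varepsilon<1$. For every sufficiently large $d$ there is a locally median cubical polyhedron of dimension $d$, with at most $2^{d+1}$ vertices, on which problem $(P)$ cannot be solved in $O(k^{(1-\varepsilon)d})$ time. This holds even if all weights and coordinates have $O(\log k)$ bits.*

**Proof.** Take $\Delta$ from SETH with $\delta=\varepsilon/2$, and consider $P_{d,\Delta}$. Apply Lemma 6 to a $\Delta$-formula.

Let $\psi$ and $f_S$ be the continuous functions which are linear between consecutive integers and have the following values at an integer $t$: $\psi(t)=t^2$, while $f_S(t)$ is 0 for $t\in A_S$ and 1 otherwise. For $x\in Q$ put $X=Mx$ and
$$\Phi(x)=\sum_{S\in\mathcal S}\Big[f_S\Big(\sum_{i\in S}X_i\Big)-\sum_{a\in\mathcal A:\ \operatorname{supp}a=S}\psi(a\cdot X)+2^{|S|}\sum_{i\in S}\psi(X_i)\Big].$$
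When we sum $(a\cdot X)^2$ over all sign vectors $a$ with support $S$, the mixed products cancel and we obtain $2^{|S|}\sum_{i\in S}X_i^2$. Hence, for integral $X$, the value $\Phi(x)$ is the number of violated conditions of Lemma 6.

The second differences of $f_S$ are at most 2, and those of $\psi$ equal 2. So $f_S-\psi$ is concave. Combine $f_S$ with the term whose vector $a$ is the indicator of $S$. Then $\Phi$ is a sum of concave piecewise linear functions of the forms $a\cdot X$ and of convex piecewise linear functions of single coordinates $X_i$. All their breakpoints are integers. This has two consequences.

First, $\Phi$ is concave on each unit cell of the integer grid in the variables $X$. It therefore attains its minimum at an integral $X$. So $\min_Q\Phi=0$ exactly when the formula is satisfiable.

Second, a convex piecewise linear function of $t$ is an affine function plus a nonnegative combination of the functions $|t-c|$ over its breakpoints $c$. Since $0\le X_i\le M$ and $|a\cdot X|\le\Delta M$ on $Q$, Lemma 7 applies with $m=O(M)$. Keeping one term for each possible breakpoint, we get an instance with $k=\Theta(M)$ whose data have $O(\log M)$ bits.

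An $O(k^{(1-\varepsilon)d})$-time algorithm would thus decide satisfiability in time
$$Mn^{O(1)}+2^{(1-\varepsilon)\frac{d}{d-\Delta^2}\,n+O(\sqrt n)}.$$
For large $d$ this is $O(2^{(1-\delta)n})$, a contradiction. □

## 7. Conclusions and open problems

By Theorem 1, the single facility location problem on a cubical polyhedron can be solved with $k^{O(1)}N^{\log k+\log\log N+O(1)}$ operations. Under SETH, Theorem 2 shows that the coefficient of $\log\log N$ cannot be decreased, already for $k=2$. Theorem 3 shows the same for the coefficient of $\log k$. Under ETH alone, the polynomial algorithms for median polyhedrons extend neither to locally median nor to contractible ones, even for two fixed facilities.

The two lower bounds are proved on different polyhedrons. We do not know whether the full sum $\log k+\log\log N$ is needed when $k$ is a fixed power of $\log N$.

Our results on approximation concern the additive error. The best running time for approximating the distance within a constant factor remains open.
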